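# Direct Inference for Conditional Quantiles When the Covariate Follows a Nonexpansive Recursion

Claude

*Autonomous unpublished manuscript*

**Abstract**

Direct confidence intervals and bands for a conditional quantile are computed from the responses sorted by the covariate. We ask what sorting does to the errors when they feed back into later values of the covariate. Let a scalar covariate without ties be generated by i.i.d. random maps with Lipschitz constant $\rho\le1$. We prove that the $n$ sorted innovations are distributed as an i.i.d. sample conditioned on an event of probability $1/(n+1)$. No stationarity, mixing, moment or density condition is needed.

Suppose also that the sign of each regression error is a function of the current innovation. Then the direct band, widened by the variation of the quantile curve over each window, is valid at every sample size with a shift in quantile level of the usual order. Asymptotically, it suffices to multiply the i.i.d. shift by any constant above $\sqrt2$. If $\rho<1$ and the ratio of the sample range to the smallest spacing is polynomially bounded, the sorted innovations agree with an i.i.d. sequence up to $O_p(\log^2n/(1-\rho))$ deletions. The i.i.d. critical value is then asymptotically exact for undersmoothed bands whose windows hold many more than $\log^5n/(1-\rho)$ points. For every $\rho>1$ there is a recursion under which the coverage of the band tends to zero.

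**Keywords:** Confidence Band; Induced Order Statistics; Iterated Random Functions; Predictive Quantile Regression; Quantile Autoregression

**JEL Codes:** C12; C14; C22

## 1 Introduction

Thompson (1936) showed that two order statistics form a confidence interval for a quantile whose coverage does not involve a density. Zhou and Portnoy (1996) carried this direct approach to linear quantile regression. Fan and Liu (2012) carried it to nonparametric models. They evaluate the symmetrized $k$-NN quantile estimator of Yang (1981) and Stute (1986) at two shifted quantile levels. The estimator uses the covariate only through its ranks, so their intervals and bands do not need the covariate to have a density.

Behind these procedures lies a simple property of random samples. After the data are sorted by the covariate, the indicators that the responses fall below their conditional quantiles are still i.i.d. (see Bhattacharya, 1974). Goldman and Kaplan (2017) and Bugni, Canay, and Kim (2026) refine the resulting intervals. Dümbgen and Lüthi (2022) obtain finite sample bands for monotone quantile curves when the responses are independent given the covariates.

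In an autoregression or a predictive regression this property fails. The error at time $t$ moves the later covariates, and hence the rank of $X_t$. With a persistent covariate, such feedback distorts even linear quantile regression tests (Maynard, Shimotsu, and Kuriyama, 2023).

Nonparametric inference in this setting has mostly relied on limit theory. Example 4.3 of Fan and Liu (2012) gives a pointwise interval under strong mixing. Liu and Wu (2010) construct regression bands for stationary processes, and Li, Liu, Wang, and Wu (2017) do so for a unit root covariate. Duffy (2020) shows that pointwise kernel tests are asymptotically valid uniformly in the autoregressive root. These results rest on a density or a local time for the covariate. The sign tests of Campbell and Dufour (1995) are exact under feedback, but each weight must be known before the corresponding error is drawn, which excludes full-sample ranks.

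This paper asks for the finite sample law of the sorted errors under feedback, and makes two contributions. First, we find that law for every scalar recursion without ties that is driven by i.i.d. nonexpansive maps. It is the i.i.d. law conditioned on an event of probability $1/(n+1)$. Every probability bound for i.i.d. sequences therefore transfers at the cost of a factor $n+1$. With an allowance for smoothing bias, we obtain one direct band that is valid in finite samples for stationary, nearly integrated, integrated and drifting covariates in this class. We know of no earlier rank-based band with this property. Asymptotically, any inflation of the level shift by more than $\sqrt2$ suffices.

Second, we describe what happens on either side of Lipschitz constant one. Below it, under a mild spacing condition, we couple the sorted innovations with an exactly i.i.d. sequence. This gives conditions under which the i.i.d. critical value is asymptotically exact. Above it, the band can fail completely, even though each response is independent of the current and past covariates.

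The closest antecedents of our argument are combinatorial. For the maps $x\mapsto(x+e)/b$ with digits $e$, sorting the innovations by the state is a form of the transform of Burrows and Wheeler (1994). Our Lemma 2.2 then corresponds to the bijection of Gessel and Reutenauer (1993) between words and collections of necklaces. Effros, Visweswariah, Kulkarni, and Verdú (2002) show that, for finite-memory sources, the output of this transform is close to piecewise i.i.d.

For translations, the sorting is the quantile transform of Assaf, Forman, and Pitman (2013). Read cyclically, it is the sweep map of Armstrong, Loehr, and Warrington (2015), which Thomas and Williams (2018) proved bijective. McCammond, Thomas, and Williams (2019) invert a related map using fixed points of operations that add and then sort. What we add is a bijection for arbitrary contractions of the line, which need be neither affine nor monotone, together with its statistical consequences.

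Section 2 treats nonexpansive recursions, and Section 3 treats contracting and expanding ones. Section 4 gives examples and Section 5 concludes. The Appendices contain the proofs.

## 2 Nonexpansive Recursions

We observe $\{X_t,Y_t\}_{t=1}^n$ from the model
$$
X_{t+1}=\phi(X_t,e_t),\qquad Y_t=\xi_p(X_t)+s_t\,u(e_t),\qquad \Pr[u(e_t)\le0]=p\in(0,1).\tag{1}
$$
The innovations $e_t$ are i.i.d. with law $\mu$ on an arbitrary measurable space and are independent of $X_1\in\mathbb R$. The measurable real functions $\phi$ and $u$ and the law $\mu$ are unknown. The $s_t$ are arbitrary positive random variables, so only the sign of the error is restricted. Thus $\xi_p(X_t)$ is a conditional $p$-th quantile of $Y_t$. Feedback arises because $e_t$ enters both equations.

**Assumption (L).** For some $\rho\le1$, $|\phi(x,e)-\phi(x',e)|\le\rho|x-x'|$ for all $x,x',e$.

**Assumption (X).** $X_1,\dots,X_{n+1}$ are almost surely distinct.

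Since only ranks are used, it suffices that (L) hold for some strictly increasing transformation of the covariate. In limit statements the model may change with $n$, with $p$ fixed.

### 2.1 The Law of the Induced Order Statistics

Let $X_{(1)}<\dots<X_{(n)}$ be the ordered values of $X_1,\dots,X_n$. Define the induced order statistics by $e_{[i]}=e_t$ when $X_t=X_{(i)}$. Write $\mathbf e=(e_1,\dots,e_n)$ and $\mathbf e^*=(e_{[1]},\dots,e_{[n]})$. Let $r$ be the number of $t\le n$ with $X_t<X_{n+1}$. Let $\tilde r$ be uniform on $\{0,\dots,n\}$ and independent of $(X_1,\mathbf e)$.

**THEOREM 2.1** *Under Assumptions (L) and (X), there is a measurable set $G$ with $\Pr[(X_1,\mathbf e,\tilde r)\in G]=1/(n+1)$ such that $(X_1,\mathbf e^*,r)$ has the law of $(X_1,\mathbf e,\tilde r)$ conditioned to lie in $G$. In particular, for every measurable $A$,*
$$
\Pr(\mathbf e^*\in A)\le(n+1)\Pr(\mathbf e\in A).\tag{2}
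$$

The following deterministic lemma is the source of this result.

**Lemma 2.2** *Let $f_0,\dots,f_n:\mathbb R\to\mathbb R$ have Lipschitz constant $\rho<1$. For every permutation $\sigma$ of $\{0,\dots,n\}$, the equations*
$$
x_{\sigma(i)}=f_i(x_i),\qquad i=0,\dots,n,\tag{3}
$$
*have a unique solution $x^\sigma$. If $x^\sigma$ and $x^\pi$ each have distinct coordinates, and these are in the same order, then $\sigma=\pi$.*

In the absence of ties, the $(n+1)!$ permutations therefore produce each of the $(n+1)!$ orderings exactly once. Take $f_0\equiv X_1$ and $f_t=\phi(\cdot,e_t)$. A permutation with a single cycle describes a sample path, which $f_0$ returns to its starting point. Any other permutation describes a shorter path together with some periodic orbits. Single cycles make up a fraction $1/(n+1)$ of all permutations.

**Remark 2.1.** The order of the factor in (2) cannot be improved. Let $n$ be even, let the $e_t$ be fair signs, and let $X_{t+1}=X_t+e_t+1/(2n)$. If $\sum_te_t=0$, all partial sums of $\mathbf e^*$ are nonnegative (Assaf, Forman, and Pitman, 2013, Theorem 2.5). Only a fraction $1/(n/2+1)$ of the sign sequences with sum zero have this property. So the factor must be at least $n/2+1$.

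### 2.2 The Confidence Interval

Let $F_n$ be the empirical distribution function of $X_1,\dots,X_n$. Fix an integer $2\le k\le n/2$, which corresponds to the bandwidth $k/n$.

**Assumption (K).** $K$ is a symmetric density that vanishes outside $[-1,1]$, has a Lipschitz derivative on $\mathbb R$, and has $K(0)>0$.

**Assumption (H).** $k=\lceil n^{1-\delta}\rceil$ for a fixed $\delta\in(0,1)$.

Put $w(z)=K(z/k)/\sum_{m\in\mathbb Z}K(m/k)$ and $\sigma_n^2=p(1-p)\sum_mw(m)^2$. When $k\le nF_n(x)\le n+1-k$, the symmetrized $k$-NN estimator is
$$
\widehat F_n(y|x)=\sum_{t=1}^nw\big(nF_n(x)-nF_n(X_t)\big)1\{Y_t\le y\}.
$$
With $\widehat F_n^{-1}(q|x)=\inf\{y:\widehat F_n(y|x)\ge q\}\in[-\infty,\infty]$, the direct interval with level shift $c>0$ is
$$
\mathrm{CB}(x;c)=\big[\widehat F_n^{-1}(p-c|x),\ \widehat F_n^{-1}(p+c|x)\big].\tag{4}
$$
Up to factors tending to one, Fan and Liu (2012) take $c=z_{\alpha/2}\sigma_n$ for their interval and $c=\sigma_n\sqrt{2\delta\log n}$ for their band. Here $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile.

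To account for smoothing bias, define
$$
\omega(x)=\max\big\{|\xi_p(X_t)-\xi_p(x)|:\ n|F_n(x)-F_n(X_t)|<k\big\}.
$$
Let $\mathrm{CB}^+(x;c)$ be (4) widened by $\omega(x)$ at each end. If $\xi_p$ has a known Lipschitz constant, $\omega(x)$ has an observable upper bound. Using that bound only increases coverage.

A typical window needs no correction for dependence.

**THEOREM 2.3** *Suppose Assumptions (L) and (X) hold.*

*(i) For $1\le m\le n$, let $P_i$ be the law of $(e_{[i+1]},\dots,e_{[i+m]})$. Then*
$$
\frac1{n-m+1}\sum_{i=0}^{n-m}\sup_A|P_i(A)-\mu^{\otimes m}(A)|\le\sqrt{\frac{m\log(n+1)}{2(n-m+1)}}.
$$

*(ii) Suppose also (K) and (H). Let $J$ be uniform on $\{k,\dots,n+1-k\}$ and independent of the data. Then*
$$
\liminf_n\Pr\big[\xi_p(X_{(J)})\in\mathrm{CB}^+(X_{(J)};z_{\alpha/2}\sigma_n)\big]\ge1-\alpha.
$$

These statements average over ranks. They make no claim about a prescribed covariate value.

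### 2.3 The Confidence Band

Fix a nonempty, nonrandom set of ranks $\mathcal J\subseteq\{k,\dots,n+1-k\}$, and let $\mathcal X_n=\{x:nF_n(x)\in\mathcal J\}$. We say that a band *covers* if it contains $\xi_p(x)$ for every $x\in\mathcal X_n$. For a finite sequence $a$, extended by zeros, put
$$
S_j(a)=\sum_iw(j-i)a_i,\qquad T(a)=\max_{j\in\mathcal J}|S_j(a)|.
$$
Let $\psi^0$ consist of $n$ i.i.d. centered Bernoulli($p$) variables, and let $c_n(\alpha)$ be the $(1-\alpha)$-quantile of $T(\psi^0)$. This number involves nothing unknown. Hoeffding's inequality gives
$$
c_n(\alpha)^2\le\tfrac12\log(2n/\alpha)\sum_mw(m)^2.\tag{5}
$$

The next assumption is used only to dispense with the widening.

**Assumption (S).** For a fixed $B$, $s_t\ge1$ and $\Pr(|u(e_t)|\le\eta)\le B\eta$ for all $\eta>0$. Moreover, $\sup_{x\in\mathcal X_n}\omega(x)=o_p((k\log n)^{-1/2})$.

This is a first order undersmoothing condition. When $\omega$ is of order $k/n$, it requires $\delta>1/3$. It is thus stronger than the undersmoothing in Fan and Liu (2012), who use second order smoothness.

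**THEOREM 2.4** *Suppose Assumptions (L), (X), and (K) hold.*

*(i) For every $n$, every $\alpha\in(0,1)$ and every $c>c_n(\alpha/(n+1))$, the band $\mathrm{CB}^+(\cdot;c)$ covers with probability at least $1-\alpha$.*

*(ii) Suppose also (H), and let $c=\kappa\sigma_n\sqrt{2\delta\log n}$ for a fixed $\kappa>\sqrt2$. Then $\mathrm{CB}^+(\cdot;c)$ covers with probability tending to one, uniformly over all models satisfying (L) and (X). Under (S), the coverage of $\mathrm{CB}(\cdot;c)$ also tends to one.*

By (5), the shift in (i) can be taken of order $\sqrt{\log n/k}$, as for i.i.d. data. A union bound based on (2) would give (ii) only for $\kappa>\sqrt{1+1/\delta}$. To reach $\sqrt2$, we add a short continuation of the path and some periodic orbits to the sample. They hardly move the statistic, and they reduce the factor $n+1$ to about $(n/k)\log n$.

**Remark 2.2.** For a random walk, $\phi(x,e)=x+v(e)$, the sequence $\mathbf e^*$ read cyclically from just above $X_{n+1}$ is exactly i.i.d. This is the sweep map theorem of Thomas and Williams (2018) in probabilistic form, and we do not claim it as new.

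To recover it, attach the step $-\sum_tv(e_t)$ to $X_{n+1}$. For $1\le j\le n$, the $j$ lowest states are sent to a different set of $j$ states, so their steps have a positive sum. At most one rotation of a zero-sum sequence has this property. Hence the cyclic order of the states determines their linear order, and by the proof of Theorem 2.1 it determines the time order. There are $n!$ cyclic orders and $n!$ time orders, so a uniform time order gives a uniform cyclic order.

For random walks, therefore, (i) holds with $\alpha$ in place of $\alpha/(n+1)$, provided the i.i.d. maximum is taken over all $n$ windows of a circle.

## 3 Contracting and Expanding Recursions

### 3.1 Contracting Recursions

Let $\rho<1$ and $\tau=1/(1-\rho)$, both possibly depending on $n$. Let $\Delta_n$ be the range of $X_1,\dots,X_{n+1}$ divided by the smallest distance between two of them.

**Assumption (D).** $\log\Delta_n=O_p(\log n)$.

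**THEOREM 3.1** *Suppose Assumption (L) holds with $\rho<1$, together with (X) and (D). On an enlarged probability space there is a sequence $\tilde{\mathbf e}$ with law exactly $\mu^{\otimes n}$ such that $\mathbf e^*$ and $\tilde{\mathbf e}$ become identical after $O_p(\tau\log^2n)$ entries are deleted from each.*

The coupling cuts the sample path at about $\log n$ random times and closes each piece into a cycle. Contraction confines the effect of each cut to the observations just after it.

**THEOREM 3.2** *Suppose the conditions of Theorem 3.1 and Assumptions (K), (H), and (S) hold, and $k(1-\rho)/\log^5n\to\infty$. Then, for $\alpha\in(0,1)$, the probability that $\mathrm{CB}(\cdot;c_n(\alpha))$ covers tends to $1-\alpha$.*

### 3.2 Expanding Recursions

The bound $\rho\le1$ in Assumption (L) is sharp.

**THEOREM 3.3** *Let $Y_t=e_t$ be i.i.d. uniform on $[-1,1]$, so that $p=1/2$ and $\xi_p\equiv0$. For every $\rho>1$ there are a nonrandom $X_1$ and a function $\phi$, both independent of $n$, such that $\phi(\cdot,e)$ is $\rho$-Lipschitz for all $e$, Assumption (X) holds, and the following is true. Under (K), with $k=o(n)$ and $\mathcal J=\{k,\dots,n+1-k\}$,*
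$$
\Pr\big[\mathrm{CB}^+(\cdot;c)\text{ covers for some }c<1/2\big]\to0.
$$

There is no smoothing bias in this example. The failure is caused entirely by sorting.

## 4 Applications

**Example 4.1. (Predictive Quantile Regression):** Let $X_{t+1}=m(X_t)+v_t$ and $Y_t=\xi_p(X_t)+s_tu_t$, where the pairs $(u_t,v_t)$ are i.i.d. with arbitrary dependence within a pair. Assumption (L) holds whenever $m$ is 1-Lipschitz. This includes $m(x)=a+bx$ for all $a$ and all $b\in[-1,1]$, and continuous threshold autoregressions with slopes in $[-1,1]$. Assumption (X) holds if $v_t$ has no atoms. Theorem 2.4 then applies without knowledge of $m$ and without moment conditions.

Now let $v_t$ have a fixed law with a bounded density and a finite absolute moment of some positive order, and let $X_1$ and $m(0)$ be bounded. With probability tending to one, the smallest spacing exceeds $n^{-3}$ and the range is at most a power of $n$. So (D) holds. Under (K), (H), and (S), Theorem 3.2 covers the mildly integrated roots $b=1-n^{-\gamma}$ with $0<\gamma<1-\delta$.

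**Example 4.2. (Nonparametric Quantile Autoregression):** Let $Y_t=X_{t+1}$ for a time-homogeneous Markov chain with continuous transition distribution functions. We may write $X_{t+1}=\xi_{U_t}(X_t)$ with $U_t$ i.i.d. uniform, so (1) holds with $u(U_t)=U_t-p$. Assumption (X) is automatic. Assumption (L) says that every conditional quantile curve is 1-Lipschitz. It also bounds $\omega(x)$ by the largest distance from $x$ to a covariate in its window. Under this one restriction on the chain, Theorem 2.4(i) gives a finite sample band with no unknown constant.

**Example 4.3. (A Singular Covariate):** Let $X_{t+1}=(X_t+v_t)/3$ be stationary, with $v_t$ uniform on $\{0,2\}$. The covariate has the Cantor distribution and is not strongly mixing (Andrews, 1984). Assumption (L) holds. A tie would force some $X_t$ to equal the fixed point of a composition of later maps. This has probability zero, so (X) holds and Section 2 applies.

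## 5 Concluding Remarks

For nonexpansive recursions without ties, sorting by the covariate changes the law of the innovations only by conditioning on an event of probability $1/(n+1)$. With a bias allowance, this makes the direct band valid in finite samples whatever the persistence of the covariate within this class.

Two questions remain open. We do not know whether the constant $\sqrt2$ in Theorem 2.4(ii) can be lowered to one over the whole class. Also, Lemma 2.2 uses the order of the real line, and our results do not cover a covariate that is one coordinate of a larger Markov state.

## Appendix A. Technical Proofs For Section 2

Below, $C$ denotes a constant depending only on $K$, $p$ and $\delta$. Put $\psi_i=1\{u(e_{[i]})\le0\}-p$. A *run* is a set of consecutive entries of a sequence.

**Proof of Lemma 2.2.** The map $x\mapsto(f_{\sigma^{-1}(j)}(x_{\sigma^{-1}(j)}))_j$ is a contraction in the maximum norm, so (3) has a unique solution.

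Write $x=x^\sigma$ and $y=x^\pi$, and let $a^\uparrow$ be the increasing rearrangement of a vector $a$. Order statistics are monotone and commute with adding a constant. Hence $\|a^\uparrow-b^\uparrow\|_\infty\le\|a-b\|_\infty$ for all $a,b$.

By (3), $(f_i(x_i))_i$ is a rearrangement of $x$, and $(f_i(y_i))_i$ is a rearrangement of $y$. Since $x$ and $y$ are in the same order,
$$
\|x-y\|_\infty=\|x^\uparrow-y^\uparrow\|_\infty\le\max_i|f_i(x_i)-f_i(y_i)|\le\rho\|x-y\|_\infty.
$$
So $x=y$. Then $x_{\sigma(i)}=f_i(x_i)=x_{\pi(i)}$ for all $i$. The coordinates are distinct, so $\sigma=\pi$. **Q.E.D**

**Proof of Theorem 2.1.** Let $\gamma$ be a permutation of $\{1,\dots,n\}$. Given $(x,\mathbf a,j)$, run the recursion from $x$, using the innovation $a_i$ at time $\gamma(i)$. Let $G_\gamma$ be the set of $(x,\mathbf a,j)$ for which:

- the $n+1$ states are distinct;
- the states at times $\gamma(1),\dots,\gamma(n)$ are increasing;
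- exactly $j$ of them lie below the final state.

These sets are disjoint. Indeed, let $(x,\mathbf a,j)\in G_\gamma\cap G_{\gamma'}$. Put $f_0\equiv x$ and $f_i=(1-\eta)\phi(\cdot,a_i)$ with $0<\eta<1$. Let $\sigma$ be the cycle
$$
0\to\gamma^{-1}(1)\to\dots\to\gamma^{-1}(n)\to0,
$$
and define $\sigma'$ from $\gamma'$ in the same way. As $\eta\to0$, $x_i^\sigma$ converges to the state at time $\gamma(i)$ for $i\ge1$, and $x_0^\sigma$ converges to the final state. For small $\eta$, the coordinates of both $x^\sigma$ and $x^{\sigma'}$ therefore increase strictly in the order $1,\dots,j,0,j+1,\dots,n$. Lemma 2.2 gives $\sigma=\sigma'$, so $\gamma=\gamma'$.

Let $G=\bigcup_\gamma G_\gamma$ and $\mathbf e_\gamma=(e_{\gamma(1)},\dots,e_{\gamma(n)})$. By (X), almost surely exactly one pair $(\gamma,j)$ satisfies $(X_1,\mathbf e_\gamma,j)\in G_\gamma$. For that pair, $(\mathbf e^*,r)=(\mathbf e_\gamma,j)$. Since $(X_1,\mathbf e_\gamma)$ has the law of $(X_1,\mathbf e)$,
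$$
\begin{aligned}
\Pr[(X_1,\mathbf e^*,r)\in A]&=\sum_{\gamma,j}\Pr[(X_1,\mathbf e,j)\in A\cap G_\gamma]\\
&=(n+1)\Pr[(X_1,\mathbf e,\tilde r)\in A\cap G].
\end{aligned}
$$
Taking $A$ to be the whole space gives the probability of $G$, and the other claims follow. **Q.E.D**

**Lemma A.1** *Suppose (K) holds.*

*(i) If $nF_n(x)=j\in\{k,\dots,n+1-k\}$ and $|S_j(\psi)|<c$, then $\xi_p(x)\in\mathrm{CB}^+(x;c)$.*

*(ii) Under (L), (X), (H), and (S), there are constants $d_n=o((k\log n)^{-1/2})$ such that, with probability tending to one, for all $c$,*
$$
T(\psi)<c-d_n\ \Longrightarrow\ \mathrm{CB}(\cdot;c)\text{ covers}\ \Longrightarrow\ T(\psi)\le c+d_n.
$$

**Proof.** (i) We have $\widehat F_n(\xi_p(x)+\omega(x)|x)\ge p+S_j(\psi)>p-c$. For $y<\xi_p(x)-\omega(x)$, we have $\widehat F_n(y|x)\le p+S_j(\psi)<p+c$. These two inequalities bound the two endpoints as required.

(ii) Choose $\eta_n=o((k\log n)^{-1/2})$ such that $\sup_{\mathcal X_n}\omega\le\eta_n$ with probability tending to one. On this event, for $x\in\mathcal X_n$ and $j=nF_n(x)$, both $\widehat F_n(\xi_p(x)|x)$ and the left limit $\widehat F_n(\xi_p(x)-|x)$ differ from $p+S_j(\psi)$ by at most
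$$
D_j=\sum_iw(j-i)1\{|u(e_{[i]})|\le\eta_n\}.
$$
Let $\bar w=\max w\le C/k$. If the $e_{[i]}$ were i.i.d., then $E\exp(D_j/\bar w)\le\exp(2B\eta_n/\bar w)$. So $D_j$ would exceed $d_n=2B\eta_n+3\bar w\log n$ with probability at most $n^{-3}$. By (2), $\max_jD_j\le d_n$ with probability tending to one.

Finally, $\xi_p(x)\in\mathrm{CB}(x;c)$ if and only if $\widehat F_n(\xi_p(x)|x)\ge p-c$ and $\widehat F_n(\xi_p(x)-|x)<p+c$. Both implications follow. **Q.E.D**

**Proof of Theorem 2.3.** By (2), the Kullback–Leibler divergence of the law of $\mathbf e^*$ from $\mu^{\otimes n}$ is at most $\log(n+1)$. Divergence from a product measure is at least the sum of the divergences of the marginals on disjoint blocks. Splitting the indices $i$ into residue classes modulo $m$ gives
$$
\sum_i\mathrm{KL}(P_i\,\|\,\mu^{\otimes m})\le m\log(n+1).
$$
Pinsker's and Jensen's inequalities give (i).

For (ii), take $m=2k-1$. By (i), $\Pr(|S_J(\psi)|<z_{\alpha/2}\sigma_n)$ differs by $o(1)$ from its value for $\psi^0$. That value tends to $1-\alpha$ by the Lindeberg theorem. Now apply Lemma A.1(i). **Q.E.D**

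**Regularization.** To use permutations with several cycles, we first remove all ties. Let $U_0,U_1,\dots$ be i.i.d. uniform on $[0,1]$ and independent of everything else. For $0<\eta<1$, put
$$
f_0\equiv X_1+\eta U_0,\qquad f_t=(1-\eta)\phi(\cdot,e_t)+\eta U_t.\tag{A.1}
$$
This is again a recursion with i.i.d. innovations, now $(e_t,U_t)$. Its Lipschitz constant is below one and at most $\rho$.

For any finite number of these maps and any $\sigma$, the coordinates of $x^\sigma$ are almost surely distinct. To see this, condition on $X_1$ and the $e_t$. Equation (3) expresses the vector $(U_i)$ as a Lipschitz function of $x^\sigma$. The vectors with a tie form a Lebesgue null set, and so does their image under this function.

As $\eta\to0$, the regularized states converge to the original ones. For each $n$ we can therefore fix $\eta$ so that, with probability at least $1-1/n$, the order of $X_1,\dots,X_{n+1}$ is unchanged and $\Delta_n$ at most doubles. It thus suffices to prove limit statements about $\mathbf e^*$ and $\psi$ for (A.1).

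For a permutation $\sigma$, call the list of innovations in increasing order of $x_i^\sigma$, with index $0$ omitted, the *word* of $\sigma$.

**Lemma A.2** *Let $f_1,\dots,f_N$ be contractions generated by i.i.d. innovations. Let $f_0$ be either an independent contraction or absent. Let $\sigma$ be an independent random permutation of the indices such that $x^\sigma$ almost surely has no ties. Suppose that, after a uniformly random relabeling of $1,\dots,N$, $\sigma$ is uniform on a set containing a fraction $\theta$ of all permutations. Then the law of the word of $\sigma$ is at most $\theta^{-1}$ times the i.i.d. law. If $\theta=1$, the word is i.i.d.*

**Proof.** By exchangeability, relabeling does not change the law of the word. Given the innovations and $f_0$, Lemma 2.2 shows that the order of the coordinates is then uniform on a fraction $\theta$ of all orders. Its law is at most $\theta^{-1}$ times the uniform law. An i.i.d. sequence listed in an independent uniform order is i.i.d. **Q.E.D**

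Let $M(a)$ be the largest absolute sum over a run of at most $4k$ entries of $a$. For an i.i.d. centered Bernoulli sequence $a$ of length at most $2n$, Hoeffding's inequality and a union bound give
$$
\Pr\big[M(a)>4\sqrt{k\log n}\big]\le8n^{-6}.\tag{A.2}
$$

**Lemma A.3** *Suppose (K) holds, and let $0\le d\le k$.*

*(i) $|S_{j+d}(a)-S_j(a)|\le Cd\,k^{-2}M(a)$ for all $j$.*

*(ii) If $a'$ is obtained from $a$ by deleting a subsequence $b$ of length $d$, then*
$$
\max_j|S_j(a)-S_j(a')|\le C\{d\,k^{-2}M(a)+k^{-1}M(b)\}.
$$

**Proof.** We have $|w'|\le C/k^2$, and $w'$ is $C/k^3$-Lipschitz. Suppose weights $g_i$ vanish outside an interval. Summation by parts bounds $|\sum_ig_ia_i|$ by the total variation of $g$ times the largest absolute run sum of $a$ within that interval.

For (ii), write $a'_i=a_{i+d_i}$, where $d_i$ is nondecreasing with values in $[0,d]$. Extend $d_i$ to all integers by keeping it constant beyond the ends. The retained entries contribute $\sum_ig_ia'_i$ to $S_j(a)-S_j(a')$, where
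$$
g_i=w(j-i-d_i)-w(j-i).
$$
These weights vanish outside an interval of length $3k$, and
$$
|g_{i+1}-g_i|\le C(d_{i+1}-d_i)/k^2+Cd/k^3.
$$
Their total variation is therefore at most $Cd/k^2$. A run of at most $3k$ entries of $a'$ is a run of at most $4k$ entries of $a$ with a run of $b$ removed. So this contribution is at most $Cd\,k^{-2}\{M(a)+M(b)\}$.

The deleted entries carry weights of total variation at most $C/k$, and contribute at most $CM(b)/k$. This proves (ii). Part (i) is the same calculation with a constant shift. **Q.E.D**

**Proof of Theorem 2.4.** By (2),
$$
\Pr[T(\psi)\ge c]\le(n+1)\Pr[T(\psi^0)\ge c]\le\alpha.
$$
Lemma A.1(i) then gives (i).

For (ii), put $t_n=\sigma_n\sqrt{2\delta\log n}$, and note that $\sigma_n$ is of exact order $k^{-1/2}$. By Lemma A.1, it suffices to prove $\Pr[T(\psi)\ge\kappa t_n]\to0$ for every $\kappa>\sqrt2$. We work with (A.1). Let $\ell=\lfloor k/\log n\rfloor$ and $N=n+\ell$.

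*Step 1. The i.i.d. tail.* Let $a$ be an i.i.d. centered Bernoulli($p$) sequence of length $N$. For fixed $\lambda>0$, Bernstein's inequality gives
$$
\Pr(|S_j(a)|\ge\lambda t_n-\sigma_n)\le n^{-\delta\lambda^2+o(1)}.
$$
Apply this on a grid of ranks with spacing $\ell$, which has $n^{\delta+o(1)}$ points. Outside the event in (A.2), Lemma A.3(i) bounds the error between grid points by $C(k\log n)^{-1/2}=o(\sigma_n)$. Hence
$$
\Pr[T(a)\ge\lambda t_n]\le n^{\delta(1-\lambda^2)+o(1)}+8n^{-6}.\tag{A.3}
$$

*Step 2. Enlarging the sample.* Add independent innovations with indices $n+1,\dots,N$. Let $\sigma'$ be an independent uniform permutation of $\{0,n+1,\dots,N\}$. Define
$$
\sigma(i)=i+1\ \ (0\le i<n),\qquad\sigma(n)=\sigma'(0),\qquad\sigma(i)=\sigma'(i)\ \ (i>n).
$$
Then $x_t^\sigma=X_t$ for $1\le t\le n$. Let $a^+$ be the sequence of centered indicators $1\{u\le0\}-p$ along the word of $\sigma$. Deleting the subsequence $b$ that belongs to the added innovations leaves $\psi$.

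After random relabeling, $\sigma$ is uniform on the permutations whose cycle through $0$ has length at least $n+1$. In a uniform permutation, that length is uniform on $\{1,\dots,N+1\}$. So Lemma A.2 applies to $a^+$ with
$$
\theta=(\ell+1)/(N+1)=n^{-\delta+o(1)}.
$$
Fix $\lambda\in(\sqrt2,\kappa)$. By (A.2) and (A.3), with probability tending to one,
$$
T(a^+)<\lambda t_n\qquad\text{and}\qquad M(a^+)\le4\sqrt{k\log n}.
$$

*Step 3. Removing the added innovations.* The coordinates of $x^\sigma$ with indices $0,n+1,\dots,N$ solve (3) for $\sigma'$, with $f_0$ replaced by the constant $X_{n+1}$. This constant is independent of the added innovations. Lemma A.2 with $\theta=1$ shows that $b$ is i.i.d. Kolmogorov's inequality then gives $M(b)=O_p(\sqrt\ell)$. By Lemma A.3(ii),
$$
|T(\psi)-T(a^+)|=O_p((k\log n)^{-1/2})=o_p(t_n).
$$
Thus $T(\psi)<\kappa t_n$ with probability tending to one. None of the bounds depends on $\phi$, $\mu$ or the law of $X_1$. **Q.E.D**

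## Appendix B. Technical Proofs For Section 3

**Proof of Theorem 3.1.** We may assume $\tau\le n$, since otherwise all entries may be deleted. We work with (A.1).

Independently of the data, cut $0,1,\dots,n$ into consecutive segments. The length of each segment is uniform between one and the number of indices still available. These lengths have the law of the successive cycle lengths of a uniform permutation, beginning with the cycle through $0$. This is the construction underlying the Feller coupling (see Arratia, Barbour, and Tavaré, 2003). The number $Q$ of segments has mean $\sum_{i\le n+1}1/i$, so $Q=O_p(\log n)$.

Let $\sigma$ send each index to the next one in its segment, and the last index of each segment to the first. After random relabeling of $1,\dots,n$, $\sigma$ is uniform on all permutations. By Lemma A.2, its word $\tilde{\mathbf e}$ is exactly i.i.d.

In the first segment, $x_t^\sigma=X_t$ for $t\ge1$. Consider another segment $\{a,\dots,b\}$. The point $x_a^\sigma$ is the fixed point of the $\rho$-Lipschitz map $f_b\circ\dots\circ f_a$, which sends $X_a$ to $X_{b+1}$. Let $R$ be the range of $X_1,\dots,X_{n+1}$. Then $|x_a^\sigma-X_a|\le\rho|x_a^\sigma-X_a|+R$, and so
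$$
|x_t^\sigma-X_t|\le e^{-(t-a)/\tau}\,\tau R,\qquad a\le t\le b.\tag{B.1}
$$

Given $\epsilon>0$, use (D) to choose $A>0$ with $\Pr(\Delta_n>n^A)\le\epsilon$ for all large $n$. Put
$$
m=\lceil\tau\log(4\tau n^A)\rceil=O(\tau\log n).
$$
In each segment other than the first, call the first $m$ indices its *head*. If the segment is shorter than $m$, its head is the whole segment.

Suppose $\Delta_n\le n^A$. For each $t\ge1$ outside the heads, (B.1) shows that $|x_t^\sigma-X_t|$ is at most a quarter of the smallest spacing. These indices are therefore ordered in the same way by $x^\sigma$ and by $X$. Deleting the heads, which contain at most $Qm$ indices, makes the two words identical. **Q.E.D**

**Lemma B.1** *Under (K) and (H), if $\epsilon_n=o((k\log n)^{-1/2})$, then $\sup_c\Pr(|T(\psi^0)-c|\le\epsilon_n)\to0$.*

**Proof.** We use two results from Chernozhukov, Chetverikov, and Kato (2017). Let $V_1,\dots,V_n$ be independent centered vectors in $\mathbb R^q$ with $n^{-1}\sum_iEV_{ij}^2=1$ and $|V_{ij}|\le B_n$. Let $Z$ be centered Gaussian with the covariance of $n^{-1/2}\sum_iV_i$.

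By their Proposition 2.1, the probabilities that $n^{-1/2}\sum_iV_i$ and $Z$ lie in any given rectangle differ by at most $C\{B_n^2\log^7(qn)/n\}^{1/6}$. By Nazarov's inequality, their Lemma A.1,
$$
\Pr(c<\max_jZ_j\le c+\epsilon)\le C\epsilon\sqrt{\log q}.
$$

Take the coordinates of $V_i$ to be $\pm\sqrt n\,w(j-i)\psi_i^0/\sigma_n$ for $j\in\mathcal J$, repeated if necessary so that $q=2n$. Then $B_n=C\sqrt{n/k}$ is admissible. The probability in the lemma is at most
$$
C\epsilon_n\sqrt{k\log n}+C(\log^7n/k)^{1/6},
$$
which tends to zero. **Q.E.D**

**Proof of Theorem 3.2.** Use the coupling of Theorem 3.1, and let $\tilde\psi$ be the centered indicators along $\tilde{\mathbf e}$. Condition on the segments.

Consider a head of length $m'\le m$. Its indices are consecutive on a cycle of $\sigma$. Replace the other maps on that cycle, if there are any, by their composition. This composition is a contraction independent of the innovations in the head. The reduced system is a single cycle of length $m'$ or $m'+1$. By Lemma A.2, the head sorted by $x^\sigma$ has law at most $m'+1$ times the i.i.d. law. The same holds for the head sorted by $X$, by (2).

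Hoeffding's inequality and a union bound now apply. With probability tending to one, every run of centered indicators in every sorted head has absolute sum at most $2\sqrt{m\log n}$, in both orderings.

The subsequence $b$ deleted from $\psi$, or from $\tilde\psi$, is an interleaving of the sorted heads. A run of $b$ is a union of runs of the heads, so $M(b)\le2Q\sqrt{m\log n}$. By (2) and (A.2), $M(\psi)$ and $M(\tilde\psi)$ are $O_p(\sqrt{k\log n})$. Also $Qm\le k$ with probability tending to one. Applying Lemma A.3(ii) to both words gives
$$
\sqrt{k\log n}\;|T(\psi)-T(\tilde\psi)|=O_p\left(\frac{\tau\log^3n}{k}+\sqrt{\frac{\tau\log^5n}{k}}\right)=o_p(1).
$$

Combine this with Lemma A.1(ii). For some $\epsilon_n=o((k\log n)^{-1/2})$, the coverage probability lies between
$$
\Pr[T(\psi^0)<c_n(\alpha)-\epsilon_n]-o(1)\qquad\text{and}\qquad\Pr[T(\psi^0)\le c_n(\alpha)+\epsilon_n]+o(1).
$$
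Both bounds tend to $1-\alpha$ by Lemma B.1. **Q.E.D**

**Proof of Theorem 3.3.** We construct two maps $g_+$ and $g_-$ from a bounded set into itself. The recursion applies $g_+$ when $e_t>0$ and $g_-$ otherwise. A real Lipschitz function on a subset of $\mathbb R$ extends to $\mathbb R$ with the same constant, so this suffices.

*Step 1. Lipschitz constant three.* We use bisection, the standard obstruction to learning thresholds online (Littlestone, 1988). Let $\mathcal S$ consist of the sums $x=\sum_{i=1}^d\zeta_i3^{-i}$ with $d\ge0$ and $\zeta_i=\pm1$. Put $g_\pm(x)=x\pm3^{-(d+1)}$ and $X_1=0$.

Take two different sign strings of lengths $d\le d'$. If the second extends the first, their sums differ by at least $\frac123^{-(d+1)}$. Otherwise their sums differ by at least $3^{-d}$. Thus the maps are well defined and no path has ties. The two step sizes differ by at most $3^{-(d+1)}$, so $g_\pm$ are 3-Lipschitz.

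Each step exceeds the sum of all later step sizes. After an upward step from $x$, all later states lie above $x$. After a downward step, they all lie below it. Consequently, in the sorted sequence, all positive innovations precede all negative ones.

*Step 2. Lowering the constant.* We use period doubling. Let $g_\pm$ be $\lambda^2$-Lipschitz on a bounded set $\mathcal S$, with $\lambda>1$. For large $D$, define maps on $(\mathcal S-D)\cup(\lambda\mathcal S+D)$ by
$$
\tilde g_\pm(x-D)=\lambda x+D,\qquad\tilde g_\pm(\lambda x+D)=g_\pm(x)-D,\qquad x\in\mathcal S.
$$
These maps are $\lambda$-Lipschitz on each piece. For points in different pieces, both their distance and the distance between their images are $2D+O(1)$. So the maps are $\lambda$-Lipschitz on the union once $D$ is large.

Start the new recursion at $\lambda X_1+D$. Its paths have no ties. Its states at odd times lie above all its other states. They form an increasing affine image of the old recursion, driven by the innovations at odd times.

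*Step 3. Failure of the band.* Apply Step 2 a total of $q$ times, where $3^{2^{-q}}\le\rho$. The states at times $t\equiv1\pmod{2^q}$ then occupy the highest ranks and are ordered as in Step 1. By the law of large numbers, with probability tending to one, the sorted responses contain at least $n/2^{q+2}$ consecutive positive values.

Since $k=o(n)$, some window lies entirely within this run. At its center $x$ we have $\widehat F_n(0|x)=0$ and $\omega(x)=0$. The lower endpoint of $\mathrm{CB}^+(x;c)$ is then positive for every $c<1/2$. **Q.E.D**
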